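\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\bt}{{\boldsymbol{\theta}}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dt}{\delta t}
\newcommand{\hu}{\hat{u}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bR}{\mathbb{R}}

\title{Compensated sequential-in-time training: best-approximation error bounds for parabolic equations with arbitrary nonlinear parametrizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretize-then-optimize (DtO) schemes advance a nonlinear parametrization, such as a neural network, by minimizing the residual of one time step after the other. The error bounds of Zhang, Chen, Vanden-Eijnden, and Peherstorfer, like their later extensions, add up the norms of these residuals and do not say when the sum is small. This work proves an a priori bound for semilinear parabolic equations in which nothing accumulates with the number of time steps. If each step minimizes the sum of all residuals so far, then the error is at most a constant times the sum of the best-approximation error of the exact solution in a Sobolev norm, the optimization tolerance, and the step size. The bound holds for every parametrization, needs one fit per step, and involves no tangent spaces, curvature, or inverse estimates. The objective does have to be changed: on the heat equation, the original DtO scheme with exact global minimization can fail to converge although the parametrization represents the solution exactly at all times. We also sharpen the a posteriori bound for the original scheme and extend the a priori bound to sampled objectives and nonlinear gradient flows.
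\end{abstract}

\section{Introduction}
We recall the error bounds that are available for sequential-in-time training and explain what they leave open. We then review related work and state our results.

\subsection{Sequential-in-time training of nonlinear parametrizations}
Neural networks, sums of Gaussians, and tensor networks can represent solutions of partial differential equations (PDEs) for which grids are too expensive. Sequential-in-time methods fit such a parametrization at one time after another. Zhang, Chen, Vanden-Eijnden, and Peherstorfer \cite{ZCVP} divide these methods into two classes. Optimize-then-discretize (OtD) schemes project the dynamics onto the tangent spaces of the set $\cM$ of representable functions; see, e.g., \cite{Lubich05,Bruna}. Discretize-then-optimize (DtO) schemes minimize the residual of a time step over all of $\cM$; see, e.g., \cite{Kvaal,ChenINSR}. Since DtO schemes are not tied to tangent spaces, one may hope that they are accurate whenever $\cM$ approximates the solution well and the optimization succeeds.

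\subsection{Limitations of residual-based error bounds}
Consider $\partial_tu=\Delta u+g(t,u)$ with a Lipschitz function $g$ and the implicit Euler method with step size $\dt$. The DtO error bound \cite[Proposition~6]{ZCVP} has the form
\begin{equation}\label{eq:old}
\|u(t_k)-\hu_k\|\lesssim \|u(0)-\hu_0\|+\sum\nolimits_{j=1}^k\|r_j\|+\dt\,,
\end{equation}
where $\hu_k\in\cM$ is the numerical solution and $r_j$ is the residual left at step $j$. Residuals of size $\mu$ thus contribute $\mu/\dt$, so the fits have to become more accurate as the step size decreases. Moreover, $r_j$ measures how well $\cM$ fits a target that is built from the numerical solution. Comparing with a best approximation of the exact solution only shows that the error at most roughly doubles in each step, which does not give convergence.

\subsection{Literature review of error analyses for sequential-in-time training}
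The bound \eqref{eq:old} has been extended in several directions. Lubich and Nick \cite{LubichNick} treat implicit Runge--Kutta methods with regularized Gauss--Newton iterations. De Le\'on and Lasser \cite[Theorem~4.1]{deLeonLasser} cover $\zeta$-schemes and one-sided Lipschitz right-hand sides and obtain errors of order $\max_j\|r_j\|/\dt+\dt^s$ with $s\in\{1,2\}$. Mu\~noz-Matute and Rojas \cite[Theorem~3.1]{MunozRojas} bound the parabolic energy norm of the error by dual norms of $r_j/\dt$. All of these are a posteriori bounds.

The a priori bounds that we know of need more structure. For OtD schemes, they depend on the curvature of $\cM$ \cite{Lubich05}, or on a Lipschitz constant of the right-hand side and the quality of all tangent spaces near the solution \cite[Proposition~3.2]{FLLN}. For low-rank matrices, adaptive schemes relate the ranks to best-approximation ranks \cite{BDS,DSZ}. Closest to our work is the scheme of Dolbeault, Sachsenmaier, and Zoccolan \cite{DSZ}. They point out the doubling mentioned above and avoid it by keeping an accurate state and evaluating the right-hand side at a truncation of it. Their scheme is explicit and their bound is exponential in the Lipschitz constant of the right-hand side, so it does not apply to the Laplacian.

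The device that we use, carrying the error of one step over to the next, is old. It appears as compensated summation \cite{Kahan}, as adding back the residual in Bregman iterations \cite{Osher}, and as error feedback in gradient compression \cite{Seide}. BinaryConnect \cite{BinaryConnect} likewise evaluates gradients at the projection of an auxiliary variable onto a non-convex set; see \cite{LiQuant,Dockhorn} for analyses as an optimization method. Our contribution is to show that an implicit form of this device tracks solutions of equations with unbounded operators on any set $\cM$.

\subsection{Compensated DtO schemes and summary of contributions}
A \emph{compensated} DtO scheme chooses $\hu_k\in\cM$ to minimize the norm of $r_1+\dots+r_k$, where the earlier residuals are fixed. Our main result is Proposition~\ref{prop:main}. It covers three norms for the residual, among them the $L^2$ norm used in \cite{ZCVP}. For the strongest of the three, and for solutions that are regular in time, it gives
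\begin{multline}\label{eq:new}
\max_k\|u(t_k)-\tilde u_k\|+\Big(\dt\sum\nolimits_k\|\nabla(u(t_k)-\hu_k)\|^2\Big)^{1/2}\\
\lesssim\ \max_k\inf_{m\in\cM}\|\Delta(u(t_k)-m)\|+\mu+\dt\,.
\end{multline}
Here $\mu^2$ is the tolerance to which the objectives are minimized, and $\tilde u_k\in\cM$ is a least-squares fit that is computed only at output times. The constant is independent of $\cM$ and $\dt$, and $\cM$ can be any subset of the domain of the Laplacian. Compared to \eqref{eq:old} and its extensions, the residuals are replaced by the best-approximation error of the exact solution and the factor $1/\dt$ is gone. To our knowledge, no such bound was available for a scheme that fits one element of an arbitrary set per time step.

Two results on the original DtO scheme lead up to this. Proposition~\ref{prop:apost} contains \cite[Proposition~6]{ZCVP} as a special case and shows that, up to a logarithm, the norm of the sum of the residuals can replace the sum of their norms. Proposition~\ref{prop:fail} shows that no bound like \eqref{eq:new} holds for the original scheme. We further show that compensated schemes are stable at stationary points, that the number of sample points they need is independent of $\dt$, and that the analysis extends to gradient flows of convex energies.

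\subsection{Outline of the paper}
Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:dto} treats the original DtO scheme. Compensated schemes are introduced and analyzed in Section~\ref{sec:comp}. Section~\ref{sec:further} turns to gradient flows and transport problems, and Section~\ref{sec:conc} concludes.

\section{Nonlinear parametrizations for parabolic PDEs}\label{sec:setup}
We specify the equations, the parametrizations, and the time discretizations.

\subsection{Setup}
Let $\Omega\subset\bR^d$ be a bounded domain and let $H=L^2(\Omega)$ with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $A=-\Delta$ with homogeneous Dirichlet boundary conditions, domain $D(A)$, and smallest eigenvalue $\lambda^*>0$. The error bounds use only that $A$ is self-adjoint with $A\geq\lambda^*I$. We write $\|w\|_s=\|A^{s/2}w\|$, so that $\|w\|_1=\|\nabla w\|$ and $\|w\|_2=\|\Delta w\|$. For a positive self-adjoint operator $X$, we write $\langle v,w\rangle_X=\langle Xv,w\rangle$ and $\|w\|_X^2=\langle Xw,w\rangle$.

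Let $u\in C^1([0,T],H)\cap C([0,T],D(A))$ solve
\begin{equation}\label{eq:pde}
\partial_tu=-Au+g(t,u)\,,\qquad u(0)=u_0\,,
\end{equation}
where $g:[0,T]\times D(A)\to H$. The assumption on $g$ in \cite[Proposition~6]{ZCVP} is
\begin{equation}\label{eq:lip}
\|g(t,v)-g(t,w)\|\leq C\|v-w\|\,,\qquad v,w\in D(A),\ t\in[0,T]\,.
\end{equation}

\subsection{Nonlinear parametrizations}
A parametrization assigns a function $\hu(\bt,\cdot)\in D(A)$ to each $\bt$ in a non-empty set $\Theta\subseteq\bR^p$. In particular, it imposes the boundary conditions. We set $\cM=\{\hu(\bt,\cdot)\,|\,\bt\in\Theta\}$. Unless stated otherwise, nothing else is assumed about $\cM$.

\subsection{Discretization in time}
Let $\dt=T/K$, $t_k=k\dt$, and $B=I+\dt A$. The approximation at time $t_k$ is $\hu_k$ and its error is $e_k=\hu_k-u(t_k)$. Given $\hu_{k-1}$, the residual of a candidate $m$ at step $k=1,\dots,K$ is
\begin{equation}\label{eq:res}
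r_k(m)=Bm-\hu_{k-1}-\dt\,G_k(m)\,,
\end{equation}
and we abbreviate $r_k=r_k(\hu_k)$. The time-integration error is
\begin{equation}\label{eq:trunc}
d_k=Bu(t_k)-u(t_{k-1})-\dt\,\bar G_k\,.
\end{equation}
We consider the implicit and the implicit-explicit (IMEX) Euler method,
\begin{align*}
&\text{implicit:}&G_k(m)&=g(t_k,m)\,,&\bar G_k&=g(t_k,u(t_k))\,,\\
&\text{IMEX:}&G_k(m)&=g(t_{k-1},\hu_{k-1})\,,&\bar G_k&=g(t_{k-1},u(t_{k-1}))\,.
\end{align*}
In both cases $d_k=\int_{t_{k-1}}^{t_k}(\partial_tu(s)-\partial_tu(t_k))\,\mathrm ds+\dt\,(g(t_k,u(t_k))-\bar G_k)$. The functions $\partial_tu$ and $t\mapsto g(t,u(t))$ are uniformly continuous, so $\sum_k\|d_k\|\to0$ as $\dt\to0$. If they have bounded variation in $H$, then $\sum_k\|d_k\|=O(\dt)$.

\section{Discretize-then-optimize (DtO) schemes}\label{sec:dto}
This section identifies a quantity that controls the error of a trajectory, and then shows that DtO schemes need not keep it small.

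\subsection{Description of DtO schemes}
Starting from an approximation $\hu_0$ of $u_0$, the scheme analyzed in \cite[Proposition~6]{ZCVP} uses the implicit Euler method and selects
\begin{equation}\label{eq:dto}
\hu_k\in\operatorname*{arg\,min}_{m\in\cM}\|r_k(m)\|^2\,,\qquad k=1,\dots,K\,.
\end{equation}
The residual $r_k$ is discarded after step $k$.

\subsection{A posteriori error analysis with accumulated residuals}
The following bound accounts for cancellation between residuals. It combines two classical tools: measuring defects by their partial sums \cite{Spijker} and parabolic smoothing, as in \cite{ErikssonJohnson}.

\begin{proposition}\label{prop:apost}
Consider the implicit Euler method. Assume \eqref{eq:lip} and $1+(\lambda^*-C)\dt>0$, and set $\varrho=(1+(\lambda^*-C)\dt)^{-1}$. Let $\hu_0,\dots,\hu_K\in D(A)$ and $S_0,\dots,S_K\in H$ be arbitrary, and let
\[
\sigma_k=\|S_k\|+\frac1\ee\sum_{l=1}^{k-1}\frac{\|S_{k-l}\|}{l}\,.
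\]
Then, for $k=1,\dots,K$,
\begin{equation}\label{eq:apost}
\|e_k\|\leq\sigma_k+\varrho^k\|e_0-S_0\|+\sum_{j=1}^k\varrho^{k-j+1}\big(\|r_j-S_j+S_{j-1}\|+\|d_j\|+C\dt\,\sigma_j\big)\,.
\end{equation}
\end{proposition}
\begin{proof}
Define $y_0=S_0$ and $By_k=y_{k-1}+S_k-S_{k-1}$. Since $B^{-1}-I=-\dt AB^{-1}$, induction gives
\[
y_k=B^{-1}S_k-\sum\nolimits_{l=1}^{k-1}\dt AB^{-(l+1)}S_{k-l}\,,\qquad k\geq1\,.
\]
By the spectral theorem, the operator norm of $\dt AB^{-(l+1)}$ is at most
\[
\sup_{x\geq0}\frac{x}{(1+x)^{l+1}}=\frac{l^l}{(l+1)^{l+1}}\leq\frac1{\ee\,l}\,.
\]
Hence $\|y_k\|\leq\sigma_k$. By \eqref{eq:res} and \eqref{eq:trunc}, the remainder $q_k=e_k-y_k$ satisfies
\[
Bq_k=q_{k-1}+\dt\big(g(t_k,\hu_k)-g(t_k,u(t_k))\big)+(r_k-S_k+S_{k-1})-d_k\,.
\]
We use $\|Bq_k\|\geq(1+\lambda^*\dt)\|q_k\|$, condition \eqref{eq:lip}, and $\|e_k\|\leq\|q_k\|+\sigma_k$ to get
\[
\|q_k\|\leq\varrho\big(\|q_{k-1}\|+\|r_k-S_k+S_{k-1}\|+\|d_k\|+C\dt\,\sigma_k\big)\,.
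\]
Unrolling this recursion and adding $\sigma_k$ proves \eqref{eq:apost}.
\end{proof}

The choice $S_k=0$ recovers \cite[Proposition~6]{ZCVP}. The choice $S_k=e_0+r_1+\dots+r_k$ gives, for $C\dt\leq1/2$ and with a constant $c$ that depends only on $CT$,
\begin{equation}\label{eq:apostsum}
\|e_k\|\leq c\Big((2+\ln k)\max_{1\leq j\leq k}\|e_0+r_1+\dots+r_j\|+\sum\nolimits_{j=1}^k\|d_j\|\Big)\,.
\end{equation}
Individual residuals can therefore be much larger than $\dt$ as long as their partial sums stay small.

\subsection{DtO schemes can fail to converge}
Nothing in \eqref{eq:dto} makes the residuals cancel. In the next example, the error of the first Euler step moves the trajectory to a wrong branch of $\cM$, and it never returns.

\begin{proposition}\label{prop:fail}
Let $\Omega=(0,\pi)$, $T=1$, $g=0$, and $\phi_j(x)=\sqrt{2/\pi}\sin(jx)$. Consider the $C^3$ parametrization
\[
\hu(\theta,\cdot)=(1-\theta^2)\,\phi_1+\tfrac1{10}(1-\theta^2)^4\big(1+\max(\theta,0)^4\big)\,\phi_2\,,\qquad\theta\in[-1,1]\,,
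\]
and let $\hu_0=u_0=\hu(0,\cdot)$. Then $u(t)\in\cM$ for all $t$. Nevertheless, there is a $c>0$ such that, for every $K\geq1$, every sequence of global minimizers \eqref{eq:dto} satisfies $\|e_k\|\geq c$ whenever $t_k\geq1/2$.
\end{proposition}
\begin{proof}
Identify $a\phi_1+b\phi_2$ with $(a,b)\in\bR^2$. Then $\cM=\Gamma_0\cup\Gamma_1$, where $\Gamma_0$ and $\Gamma_1$ are the graphs over $[0,1]$ of
\[
h_0(a)=a^4/10\,,\qquad h_1(a)=h_0(a)\big(1+(1-a)^2\big)\,.
\]
The solution $u(t)=(\ee^{-t},\ee^{-4t}/10)$ lies on $\Gamma_0$. The compact sets $u([1/2,1])$ and $\Gamma_1$ are disjoint; let $c$ be their distance. It suffices to show $\hu_k\in\Gamma_1$ for all $k$. This holds for $k=0$.

Suppose $\hu_{k-1}=(a,h_1(a))$. By \eqref{eq:dto}, $B\hu_k$ is a point of $B\Gamma_0\cup B\Gamma_1$ nearest to $\hu_{k-1}$. The set $B\Gamma_i$ is the graph over $[0,1+\dt]$ of $\tilde h_i(x)=(1+4\dt)\,h_i(x/(1+\dt))$, and $\tilde h_0\leq\tilde h_1$. Set $s=1-a$, $\nu=\dt/(1+\dt)$, and
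\[
\omega=1-\frac{1+4\dt}{(1+\dt)^4}=\nu^2\,\frac{6+4\dt+\dt^2}{(1+\dt)^2}\geq2\nu^2\,,
\]
where we used $\dt\leq1$. The vertical distances $V=h_1(a)-\tilde h_0(a)$ and $W=\tilde h_1(a)-\tilde h_0(a)$ satisfy $V=h_0(a)(s^2+\omega)$ and
\[
W=(1-\omega)\,h_0(a)\Big(\frac{s+\dt}{1+\dt}\Big)^2\leq h_0(a)(s+\nu)^2\leq\tfrac32h_0(a)(s^2+2\nu^2)\leq\tfrac32V\,.
\]
If $W\leq V$, then $\hu_{k-1}$ lies on or above $B\Gamma_1$. A point of $B\Gamma_0\setminus B\Gamma_1$ lies strictly below $B\Gamma_1$, so the segment from this point to $\hu_{k-1}$ meets $B\Gamma_1$ at a strictly nearer point. If $W>V$, then $V>0$ and the distance from $\hu_{k-1}$ to $B\Gamma_1$ is at most $W-V\leq V/2$. The distance to $B\Gamma_0$ is at least $V/\sqrt2$, because $|\tilde h_0'|\leq\frac4{10}(1+4\dt)/(1+\dt)\leq1$. In both cases $\hu_k\in\Gamma_1$.
\end{proof}

In this example the approximation, optimization, and initial errors all vanish and the solution is analytic. Hence no bound for \eqref{eq:dto} that depends only on these errors and on $\dt$ can give convergence on general sets $\cM$.

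\section{Compensated DtO schemes}\label{sec:comp}
Estimate \eqref{eq:apostsum} suggests using the accumulated residual as the objective. We show in this section that minimizing it one step at a time is enough for an a priori bound.

\subsection{Description of compensated DtO schemes}
\subsubsection{Accumulated residual}
Set $\hu_0=u_0$ and $R_0=0$; the initial condition does not need to be fitted. Given a norm $\|\cdot\|_M$ and tolerances $\mu_k\geq0$, the compensated scheme selects any $\hu_k\in\cM$ with
\begin{equation}\label{eq:comp}
\|R_{k-1}+r_k(\hu_k)\|_M^2\leq\inf_{m\in\cM}\|R_{k-1}+r_k(m)\|_M^2+\mu_k^2\,,
\end{equation}
and sets $R_k=R_{k-1}+r_k$. We write $R_k(m)=R_{k-1}+r_k(m)$ and $v_k=\hu_k-R_k$. Then $v_0=u_0$ and
\begin{equation}\label{eq:v}
R_k(m)=Bm-v_{k-1}-\dt\,G_k(m)\,,\qquad v_k=v_{k-1}-\dt A\hu_k+\dt\,G_k(\hu_k)\,.
\end{equation}
The optimization problem is thus that of a DtO step with the target $v_{k-1}$ in place of $\hu_{k-1}$. The function $v_k$ does not lie in $\cM$, but it is never differentiated. If inner products are evaluated at $n$ fixed points, the only additional work is to store and update its $n$ values.

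\subsubsection{Choice of the norm}
We consider three operators $M$. Each comes with the operators $P=MB$ and $Q=MBA^{-1}$, which define the norms of the error, and with the norm $\|w\|_*=\|Aw\|_Q$, in which best approximation is measured:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c}
&M&\|w\|_Q^2&\|w\|_P^2&\|w\|_*^2\\\hline
\text{(a)}&I&\|w\|_{-1}^2+\dt\|w\|^2&\|w\|^2+\dt\|\nabla w\|^2&\|\nabla w\|^2+\dt\|\Delta w\|^2\\
\text{(b)}&B^{-1}&\|w\|_{-1}^2&\|w\|^2&\|\nabla w\|^2\\
\text{(c)}&AB^{-1}&\|w\|^2&\|\nabla w\|^2&\|\Delta w\|^2
\end{array}
\]
Case (a) is the $L^2$ norm of \eqref{eq:dto}. With the IMEX method, cases (b) and (c) do not require inverting $B$. Indeed, $R_k(m)=Bm-z_k$ with $z_k=v_{k-1}+\dt\,g(t_{k-1},\hu_{k-1})$, and up to a constant the objective equals
\begin{equation}\label{eq:obj}
\langle Pm,Bm-2z_k\rangle=
\begin{cases}
\|m\|^2+\dt\|\nabla m\|^2-2\langle m,z_k\rangle&\text{in case (b)},\\
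\|\nabla m\|^2+\dt\|\Delta m\|^2+2\langle\Delta m,z_k\rangle&\text{in case (c)}.
\end{cases}
\end{equation}

The condition that we need on $g$ is
\begin{equation}\label{eq:lipQP}
\|g(t,v)-g(t,w)\|_Q\leq L\|v-w\|_P\,,\qquad v,w\in D(A),\ t\in[0,T]\,.
\end{equation}
It follows from \eqref{eq:lip} with $L=C/\sqrt{\lambda^*}$. To see this, note that $Q\leq qI$ and $P\geq\lambda^*qI$ with $q=1/\lambda^*+\dt$, $q=1/\lambda^*$, and $q=1$ in the three cases. In case (c), condition \eqref{eq:lipQP} also admits advection terms and Lipschitz functions of $\nabla u$.

\subsection{A priori error analysis of compensated DtO schemes}
\subsubsection{An identity and a recursion}
The analysis rests on an identity that links the residual, which the scheme can evaluate, to the error, which it cannot. Let $Q_0=MA^{-1}$, so that $Q=Q_0+\dt M$.

\begin{proposition}\label{prop:id}
For all $y\in H$ and $\eta\in D(A)$,
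\begin{equation}\label{eq:id}
\|y-\dt A\eta\|_Q^2+\dt\|\eta\|_P^2=\|y\|_{Q_0}^2+\dt\|B\eta-y\|_M^2\,.
\end{equation}
\end{proposition}
\begin{proof}
The operators $M$ and $Q$ are bounded and self-adjoint, and $QA\eta=P\eta=MB\eta$. The left-hand side therefore equals
\[
\|y\|_Q^2-2\dt\langle MB\eta,y\rangle+\dt\langle MB\eta,\dt A\eta+\eta\rangle=\|y\|_Q^2-2\dt\langle B\eta,y\rangle_M+\dt\|B\eta\|_M^2\,.
\]
Inserting $Q=Q_0+\dt M$ completes the square.
\end{proof}

We also need a discrete Gr\"onwall inequality.

\begin{proposition}\label{prop:gron}
Let $4L^2\dt\leq1$, and let either $k'=k$ for all $k$ or $k'=k-1$ for all $k$. Suppose that non-negative numbers $W_k,x_k,a_k,b_k$ with $x_0=0$ satisfy
\[
(W_k^2+\dt\,x_k^2)^{1/2}\leq(W_{k-1}^2+b_k^2)^{1/2}+a_k+L\dt\,x_{k'}\,,\qquad k=1,\dots,K\,.
\]
Then
\[
\Big(W_k^2+\frac\dt2\sum_{j=1}^kx_j^2\Big)^{1/2}\leq\ee^{2L^2t_k}\Big(W_0+\Big(\sum_{j=1}^kb_j^2\Big)^{1/2}+\sum_{j=1}^ka_j\Big)\,.
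\]
\end{proposition}
\begin{proof}
Let $Y_k=(W_{k-1}^2+b_k^2)^{1/2}+a_k$ and $\rho=(1-2L^2\dt)^{-1/2}$, so that $1\leq\rho\leq\ee^{2L^2\dt}$. Since $\rho^{-2}+2L^2\dt=1$, the Cauchy--Schwarz inequality gives
\[
W_k^2+\dt\,x_k^2\leq(Y_k+L\dt\,x_{k'})^2\leq\rho^2Y_k^2+\tfrac\dt2x_{k'}^2\,.
\]
Set $Z_k=\dt\sum_{j=1}^k(x_j^2-\frac12x_{j'}^2)$ and $\Phi_k=(W_k^2+Z_k)^{1/2}$. Because $x_0=0$, we have $Z_k\geq\frac\dt2\sum_{j=1}^kx_j^2$. The last display implies $\Phi_k^2\leq\rho^2(Y_k^2+Z_{k-1})$. By the triangle inequality in $\bR^2$,
\begin{equation}\label{eq:rec}
\Phi_k\leq\rho\big((\Phi_{k-1}^2+b_k^2)^{1/2}+a_k\big)\,.
\end{equation}
Using $((\alpha+\beta)^2+b^2)^{1/2}\leq\alpha+(\beta^2+b^2)^{1/2}$ for $\alpha,\beta\geq0$, we obtain by induction that
\begin{equation}\label{eq:recsol}
\Phi_k\leq\rho^k\Big(\Phi_0+\Big(\sum\nolimits_{j=1}^kb_j^2\Big)^{1/2}+\sum\nolimits_{j=1}^ka_j\Big)\,,
\end{equation}
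which proves the claim.
\end{proof}

\subsubsection{The best-approximation bound}
We now state the main result. The best-approximation error at time $t_k$ is
\[
\varepsilon_k=\inf_{m\in\cM}\|u(t_k)-m\|_*\,.
\]

\begin{proposition}[Main result]\label{prop:main}
Let $\cM$ be any non-empty subset of $D(A)$. Consider the compensated scheme \eqref{eq:comp} with the implicit or the IMEX Euler method and any of the norms (a)--(c). Assume \eqref{eq:lipQP} and $4L^2\dt\leq1$. Define
\[
\mathcal E_k=\ee^{2L^2t_k}\Bigg[\Big(\dt\sum_{j=1}^k\Big(\frac{\varepsilon_j^2}{\lambda^*}+\mu_j^2\Big)\Big)^{1/2}+\Big(1+\frac{2L}{\sqrt{\lambda^*}}\Big)\dt\sum_{j=1}^k\varepsilon_j+\sum_{j=1}^k\|d_j\|_Q\Bigg]\,.
\]
Then, for $k=1,\dots,K$,
\begin{equation}\label{eq:main}
\|u(t_k)-v_k\|_Q^2+\frac\dt2\sum_{j=1}^k\|u(t_j)-\hu_j\|_P^2\leq\mathcal E_k^2\,.
\end{equation}
In case (c), every $\tilde u_k\in\cM$ with $\|\tilde u_k-v_k\|^2\leq\inf_{m\in\cM}\|m-v_k\|^2+\mu_k^2$ satisfies
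\begin{equation}\label{eq:pointwise}
\|u(t_k)-\tilde u_k\|\leq2\mathcal E_k+\varepsilon_k/\lambda^*+\mu_k\,.
\end{equation}
\end{proposition}
\begin{proof}
Let $w_k=v_k-u(t_k)$, so that $w_0=e_0=0$. Fix $k\geq1$. For $m\in\cM$, set
\[
y(m)=w_{k-1}-d_k+\dt\big(G_k(m)-\bar G_k\big)\,.
\]
Combining \eqref{eq:v} with \eqref{eq:trunc} gives
\begin{equation}\label{eq:erreq}
R_k(m)=B(m-u(t_k))-y(m)\,,\qquad w_k=y(\hu_k)-\dt Ae_k\,.
\end{equation}
Identity \eqref{eq:id} with $y=y(\hu_k)$ and $\eta=e_k$ thus reads
\[
X_k^2:=\|w_k\|_Q^2+\dt\|e_k\|_P^2=\|y(\hu_k)\|_{Q_0}^2+\dt\|R_k\|_M^2\,.
\]
Now fix $m\in\cM$ and let $\eta=m-u(t_k)$. We use \eqref{eq:comp}, the triangle inequality, and $Q_0\leq Q$ to obtain
\[
X_k\leq\big(\|y(m)\|_{Q_0}^2+\dt\|R_k(m)\|_M^2+\dt\,\mu_k^2\big)^{1/2}+\|y(\hu_k)-y(m)\|_Q\,.
\]
By \eqref{eq:erreq} and a second application of \eqref{eq:id}, the first two terms under the root add up to $\|y(m)-\dt A\eta\|_Q^2+\dt\|\eta\|_P^2$. We insert the definition of $y$ and use the triangle inequality again:
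\begin{align*}
X_k\leq{}&\big(\|w_{k-1}\|_Q^2+\dt\|\eta\|_P^2+\dt\,\mu_k^2\big)^{1/2}+\|d_k\|_Q+\dt\|\eta\|_*\\
&+\dt\|G_k(m)-\bar G_k\|_Q+\dt\|G_k(\hu_k)-G_k(m)\|_Q\,.
\end{align*}
By \eqref{eq:lipQP}, the second line is at most $L\dt(2\|\eta\|_P+\|e_k\|_P)$ for the implicit method and at most $L\dt\|e_{k-1}\|_P$ for the IMEX method. Moreover, $\|\eta\|_P\leq\|\eta\|_*/\sqrt{\lambda^*}$ in all three cases. Letting $\|\eta\|_*$ tend to its infimum $\varepsilon_k$, we arrive at the hypothesis of Proposition~\ref{prop:gron} with $W_k=\|w_k\|_Q$, $x_k=\|e_k\|_P$, and
\[
b_k^2=\dt\Big(\frac{\varepsilon_k^2}{\lambda^*}+\mu_k^2\Big)\,,\qquad a_k=\|d_k\|_Q+\Big(1+\frac{2L}{\sqrt{\lambda^*}}\Big)\dt\,\varepsilon_k\,.
\]
This proves \eqref{eq:main}.

In case (c) we have $Q=I$, so $\|w_k\|\leq\mathcal E_k$. For every $m\in\cM$,
\[
\|u(t_k)-\tilde u_k\|\leq\|w_k\|+\|m-v_k\|+\mu_k\leq2\|w_k\|+\|m-u(t_k)\|+\mu_k\,.
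\]
Since $\|\cdot\|\leq\|\cdot\|_*/\lambda^*$ in this case, \eqref{eq:pointwise} follows.
\end{proof}

Every sum over $\varepsilon_j$ or $\mu_j$ in $\mathcal E_k$ carries the weight $\dt$. Hence
\[
\mathcal E_K\leq c\Big(\max_k\varepsilon_k+\max_k\mu_k+\sum\nolimits_k\|d_k\|\Big)
\]
with a constant $c$ that depends only on $L$, $\lambda^*$, and $T$. In case (c) this is \eqref{eq:new}. The scheme therefore converges whenever the best-approximation errors, the tolerances, and the step size tend to zero, with no condition on their relative speed. The best approximations at different times need not be related to each other, and their parameters may jump.

For the example of Proposition~\ref{prop:fail} we have $\varepsilon_k=0$. With the same integrator, the same $L^2$ norm, and exact minimization, the error $(\dt\sum_k\|e_k\|^2)^{1/2}$ is $O(\dt)$ with compensation and bounded away from zero without it.

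Approximation rates now transfer directly to the computed trajectory. For instance, suppose that $u(t)$ stays in the closed convex hull in $D(A)$ of a family of neurons $\varphi$ with $\|\Delta\varphi\|\leq\kappa$, and that $\cM$ contains all averages of $N$ of them. Maurey's lemma \cite[Lemma~1]{Barron} states that such averages approximate every point of the hull to within $\kappa/\sqrt N$. The right-hand side of \eqref{eq:new} is then at most $\kappa/\sqrt N+\mu+\dt$.

\subsubsection{The norm of the best-approximation error}
The norm $\|\cdot\|_*$ has one more derivative than $\|\cdot\|_P$. In cases (b) and (c) it cannot be replaced by a Sobolev norm of lower order, even if $\cM$ is a line. Let $i=1$ in case (b) and $i=2$ in case (c). Take the heat equation of Proposition~\ref{prop:fail} with $u_0=\phi_1$, $\mu_k=0$, and $\cM=\bR\psi$, where $\psi=\phi_1+n^{-i}\phi_n$ and $n\geq2$. The normal equations $\langle R_k,P\psi\rangle=0$ imply $\langle r_k,P\psi\rangle=0$ for all $k$, which gives
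\[
\hu_k=\frac{1}{1+n^{-2}}\Big(1+\frac{2\dt}{1+n^{-2}}\Big)^{-k}\psi\,.
\]
As $n\to\infty$ and $\dt\to0$, the sum $\dt\sum_k\|e_k\|_P^2$ tends to $\int_0^1(\ee^{-t}-\ee^{-2t})^2\,\mathrm dt>0$. Yet $\inf_{m\in\cM}\|u(t)-m\|_s\leq n^{s-i}\to0$ for every $s<i$. In case (b) the scheme in this example is the standard Galerkin method, so the additional derivative is already needed for general linear parametrizations; see \cite{TantardiniVeeser} for a related characterization.

\subsection{Stability of compensated DtO schemes}
Condition \eqref{eq:comp} asks for a nearly global minimizer. One might worry that feeding residuals back causes blow-up if the optimizer finds only stationary points. The following analogue of \cite[Propositions~7 and~8]{ZCVP} rules this out. As there, we assume that $\hu(\bt,\cdot)$ lies in its own tangent space, which is true for networks with a linear last layer.

\begin{proposition}\label{prop:stab}
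Let $\Theta$ be open, let $\bt\mapsto\hu(\bt,\cdot)\in D(A)$ be differentiable, and let $\hu(\bt,\cdot)$ lie in the span of the functions $\partial_{\theta_i}\hu(\bt,\cdot)$ for all $\bt$. Assume $\|g(t,v)\|_Q\leq L\|v\|_P+C_0$ for all $t$ and $v$, and $4L^2\dt\leq1$. Consider the IMEX method, and let $\hu_k=\hu(\bt_k,\cdot)$, where $\bt_k$ is any stationary point of $\bt\mapsto\|R_k(\hu(\bt,\cdot))\|_M^2$. Then
\[
\Big(\|v_k\|_Q^2+\frac\dt2\sum_{j=1}^k\|\hu_j\|_P^2\Big)^{1/2}\leq\ee^{2L^2t_k}\big(\|u_0\|_Q+L\dt\|u_0\|_P+C_0t_k\big)\,.
\]
\end{proposition}
\begin{proof}
Stationarity means $\langle B\partial_{\theta_i}\hu(\bt_k,\cdot),R_k\rangle_M=0$ for all $i$, and hence $\langle B\hu_k,R_k\rangle_M=0$. Since $R_k=B\hu_k-z_k$, it follows that $\|R_k\|_M\leq\|z_k\|_M$. Identity \eqref{eq:id} with $y=z_k$ and $\eta=\hu_k$ yields
\[
\big(\|v_k\|_Q^2+\dt\|\hu_k\|_P^2\big)^{1/2}\leq\|z_k\|_Q\leq\|v_{k-1}\|_Q+C_0\dt+L\dt\|\hu_{k-1}\|_P\,.
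\]
Apply Proposition~\ref{prop:gron} with $W_k=\|v_k\|_Q$, $x_k=\|\hu_k\|_P$ for $k\geq1$, $b_k=0$, $a_1=C_0\dt+L\dt\|u_0\|_P$, and $a_k=C_0\dt$ for $k\geq2$.
\end{proof}

\subsection{Compensated DtO schemes with sampled objectives}
The function $v_k$ depends on all earlier steps. We show that keeping its values at one set of random points suffices, however many steps are taken. Let $\Omega$ have volume one and let $\Theta=[-1,1]^p$. Draw $\bx_1,\dots,\bx_n$ independently and uniformly from $\Omega$ and set $\langle v,w\rangle_n=\frac1n\sum_iv(\bx_i)w(\bx_i)$. The sampled scheme uses this inner product to evaluate $\|R_k(m)\|^2$ in case (a), the left-hand side of \eqref{eq:obj} in cases (b) and (c) with the IMEX method, and the objective $\|m-v_k\|^2$ that defines $\tilde u_k$.

\begin{proposition}\label{prop:sample}
Let $\mathcal F$ consist of the functions $u_0$, $\hu(\bt,\cdot)$, $\Delta\hu(\bt,\cdot)$, $g(t,u_0)$, and $g(t,\hu(\bt,\cdot))$ for $\bt\in\Theta$ and $t\in[0,T]$. Assume that at every $\bx\in\Omega$ they are bounded by $\kappa$ in absolute value and $\ell$-Lipschitz in $(\bt,t/T)$ with respect to the maximum norm. For $\beta\in(0,1)$, let
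\[
\gamma_n=\kappa^2\sqrt{\frac{2\ln(50\,n^{2p+2}/\beta)}{n}}+\frac{4\kappa\ell}{n}\,.
\]
With probability at least $1-\beta$, the following holds for all $K$ simultaneously. If the sampled objectives are minimized up to $\tilde\mu_k^2$, then the exact objectives are minimized up to $\mu_k^2=\tilde\mu_k^2+8(1+T)^2\gamma_n$.
\end{proposition}
\begin{proof}
A grid with $n$ points per coordinate of $(\bt,t/T)$ gives at most $5n^{p+1}$ elements of $\mathcal F$ that approximate every element uniformly to within $\ell/n$. For a fixed pair $\varphi,\psi$ of them, Hoeffding's inequality \cite{Hoeffding} states that $|\langle\varphi,\psi\rangle_n-\langle\varphi,\psi\rangle|>s$ has probability at most $2\exp(-ns^2/(2\kappa^4))$. Replacing an arbitrary pair by its approximants changes each of the two inner products by at most $2\kappa\ell/n$. A union bound over the $25n^{2p+2}$ pairs shows that, with probability at least $1-\beta$,
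\[
\sup_{\varphi,\psi\in\mathcal F}|\langle\varphi,\psi\rangle_n-\langle\varphi,\psi\rangle|\leq\gamma_n\,.
\]
By \eqref{eq:v}, for any trajectory, $R_k(m)$ and $m-v_k$ are linear combinations of elements of $\mathcal F$ whose coefficients have absolute sum at most $2+2T$. For $Bm-2z_k$ this sum is at most $3+4T$, and for $Pm$ in cases (b) and (c) it is one. By bilinearity, each sampled objective differs from the exact one by at most $4(1+T)^2\gamma_n$, uniformly in $m$ and in the trajectory. Applying this at the computed point and at a competitor proves the claim.
\end{proof}

For fixed $\kappa$ and $\ell$, sampling thus adds a term of order $(p\ln n/n)^{1/4}$ to the bounds of Proposition~\ref{prop:main}. The state of the sampled scheme consists of $p+n$ numbers, and $n$ does not depend on $\dt$.

\section{Further discussion on compensated DtO schemes}\label{sec:further}
We extend the analysis to nonlinear unbounded operators in Section~\ref{sec:grad} and to explicit time integration in Section~\ref{sec:expl}.

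\subsection{Compensated DtO schemes for gradient flows}\label{sec:grad}
The study of DtO schemes for gradient flows is proposed in \cite[Section~5.2]{ZCVP}. Let $u$ solve
\[
\partial_tu=-\nabla E(u)+g(t,u)\,,\qquad u(0)=u_0\,,
\]
where $g(t,\cdot):H\to H$ has Lipschitz constant $C$. We assume that the energy $E$ and its gradient $\nabla E(m)\in H$ are defined on a subset of $H$ that contains $\cM$ and the solution. We also assume that $E$ is convex in the sense that
\[
D_E(w,m)=E(w)-E(m)-\langle\nabla E(m),w-m\rangle\geq0
\]
on this set. Examples are $p$-Laplace flows and the Allen--Cahn equation, with the cubic term included in $\nabla E$. Starting from $v_0=u_0$, let $z_k=v_{k-1}+\dt\,g(t_{k-1},v_{k-1})$, let $\hu_k$ minimize
\[
J_k(m)=\dt\|\nabla E(m)\|^2+2\langle\nabla E(m),m-z_k\rangle-2E(m)
\]
over $\cM$ up to $\mu_k^2$, and set $v_k=z_k-\dt\nabla E(\hu_k)$. For the Dirichlet energy, $J_k$ is the objective (c) in \eqref{eq:obj}. If $g$ acts pointwise, then again only point values of $v_k$ are needed.

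\begin{proposition}\label{prop:grad}
Let $d_k=u(t_k)-u(t_{k-1})+\dt\nabla E(u(t_k))-\dt\,g(t_{k-1},u(t_{k-1}))$ and
\[
\varepsilon_k^2=\inf_{m\in\cM}\big(\|m-u(t_k)\|^2+\|\nabla E(m)-\nabla E(u(t_k))\|^2\big)\,.
\]
Then, for every step size,
\begin{multline*}
\Big(\|u(t_k)-v_k\|^2+2\dt\sum_{j=1}^kD_E(u(t_j),\hu_j)\Big)^{1/2}\\
\leq\ee^{Ct_k}\Big[\Big(\dt\sum_{j=1}^k(\varepsilon_j^2+\mu_j^2)\Big)^{1/2}+\sum_{j=1}^k\big(\dt\,\varepsilon_j+\|d_j\|\big)\Big]\,.
\end{multline*}
\end{proposition}
\begin{proof}
Write $U=u(t_k)$ and $w_k=v_k-u(t_k)$. Expanding the square gives, for every $m\in\cM$,
\begin{equation}\label{eq:idE}
\|z_k-\dt\nabla E(m)-U\|^2+2\dt\,D_E(U,m)=\|z_k-U\|^2+2\dt\,E(U)+\dt\,J_k(m)\,.
\end{equation}
Hence $\hu_k$ minimizes the left-hand side up to $\dt\,\mu_k^2$, and the value at $\hu_k$ is $\|w_k\|^2+2\dt\,D_E(U,\hu_k)$. For a competitor $m$, let $\xi=\nabla E(m)-\nabla E(U)$. The definitions of $z_k$ and $d_k$ give
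\[
\|z_k-\dt\nabla E(m)-U\|\leq(1+C\dt)\|w_{k-1}\|+\|d_k\|+\dt\|\xi\|\,.
\]
Convexity gives
\[
2D_E(U,m)\leq2D_E(U,m)+2D_E(m,U)=2\langle\xi,m-U\rangle\leq\|\xi\|^2+\|m-U\|^2\,.
\]
Taking the infimum over $m$, we find
\[
\|w_k\|^2+2\dt\,D_E(U,\hu_k)\leq\big((1+C\dt)\|w_{k-1}\|+a_k\big)^2+b_k^2
\]
with $a_k=\|d_k\|+\dt\,\varepsilon_k$ and $b_k^2=\dt(\varepsilon_k^2+\mu_k^2)$. Let $\Phi_k$ be the left-hand side of the claimed bound. Adding $2\dt\sum_{j<k}D_E(u(t_j),\hu_j)$ and using the triangle inequality shows \eqref{eq:rec} with $\rho=1+C\dt$. Since $\Phi_0=0$, the claim follows from \eqref{eq:recsol}.
\end{proof}

No Lipschitz continuity of $\nabla E$ is used. As in \eqref{eq:pointwise}, a least-squares fit of $v_k$ gives an element of $\cM$ whose error is at most $2\|w_k\|+\varepsilon_k+\mu_k$. Identities \eqref{eq:id} and \eqref{eq:idE} are relatives of the three-point identity for Bregman distances \cite{ChenTeboulle}. We use them only to compare objective values, never together with an optimality condition, which is why $\cM$ need not be convex.

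\subsection{Explicit time integration and transport problems}\label{sec:expl}
Consider $\partial_tu=f(t,u)$ on any domain $\Omega$ with the explicit Euler method, which is the setting of \cite[Proposition~5]{ZCVP}. This is the IMEX method with $A=0$ and $g=f$, and we use \eqref{eq:comp} with $M=I$. Here the triangle inequality suffices. For $\omega=0$, the mechanism below is the one used for low-rank matrices in \cite{DSZ}.

\begin{proposition}\label{prop:expl}
Let $\omega\geq0$. Assume for $k=1,\dots,K$ that $\mu_k\leq\mu$, that $\inf_{m\in\cM}\|m-u(t_k)\|\leq\varepsilon$, and that
\begin{equation}\label{eq:lipdef}
\|f(t_k,m)-f(t_k,u(t_k))\|\leq C\big(\|m-u(t_k)\|+\omega\big)\,,\qquad m\in\cM\,.
\end{equation}
Then $\|e_k\|\leq\ee^{2Ct_k}\big(\varepsilon+\mu+\omega+2\sum_{j=1}^k\|d_j\|\big)$.
\end{proposition}
\begin{proof}
Here $R_k(m)=m-v_k$. As in the proof of \eqref{eq:pointwise}, we get $\|e_k\|\leq2\|v_k-u(t_k)\|+\varepsilon+\mu$. By \eqref{eq:v}, \eqref{eq:lipdef}, and $\hu_0=u_0$,
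\[
\|v_k-u(t_k)\|\leq\sum\nolimits_{j=1}^k\|d_j\|+C\dt\sum\nolimits_{j=1}^{k-1}(\|e_j\|+\omega)\,.
\]
The claim follows from the standard discrete Gr\"onwall inequality applied to $\|e_k\|+\omega$.
\end{proof}

The slack $\omega$ admits transport operators. Let $\Omega=\bR^d$ and $\|f(t,v)-f(t,w)\|\leq C_1\|v-w\|_{H^1}$. Let $\cM$ consist of the sums $\sum_{i=1}^N\beta_i\exp(-|\bx-\boldsymbol\alpha_i|^2/2)$ with $\sum_i|\beta_i|\leq\kappa$. Sums of this kind serve in \cite{ZCVP} as the example of collapsing tangent spaces. Suppose there are $m_k\in\cM$ with $\|m_k-u(t_k)\|_{H^1}\leq\varepsilon$, where $0<\varepsilon<1$. For $m\in\cM$, the unitary Fourier transform of $m-m_k$ is bounded by $2\kappa\,\ee^{-|\xi|^2/2}$. Splitting the frequencies at $|\xi|=\Lambda$ gives
\[
\|m-m_k\|_{H^1}\leq(1+\Lambda)\|m-m_k\|+c_d\kappa\,\ee^{-\Lambda^2/4}\,,
\]
where $c_d$ depends only on $d$. With $\Lambda=2\sqrt{\ln(1/\varepsilon)}$, condition \eqref{eq:lipdef} holds with $C=C_1(1+\Lambda)$ and $\omega=(2+c_d\kappa)\varepsilon$. If $\mu$ and $\sum_j\|d_j\|$ are at most $\varepsilon$, the error is therefore at most $\varepsilon^{1-o(1)}$ as $\varepsilon\to0$ with $\kappa$ fixed, uniformly in $N$ and $K$.

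\section{Conclusions}\label{sec:conc}
An expressive parametrization and exact optimization do not guarantee that a DtO scheme converges. For semilinear parabolic equations and convex gradient flows they do, once the residual of each step is passed on to the next. The error is then governed by how well the exact solution can be approximated at each time, and optimization and sampling errors do not grow with the number of steps.

Our results are theoretical and have limitations that suggest further work. The a priori bounds assume that non-convex problems are solved to a tolerance, and they say nothing about the cost of doing so. Without this assumption, we have the a posteriori bound \eqref{eq:apostsum} and the stability bound of Proposition~\ref{prop:stab}. The schemes are of first order in time, and we do not know whether Proposition~\ref{prop:main} has a counterpart of higher order. Finally, identity \eqref{eq:id} relies on the symmetry of $A$. For transport equations we needed a smooth parametrization, and the behavior of compensated schemes on arbitrary sets remains open for hyperbolic and Schr\"odinger equations.

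\end{document}
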